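\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Rigging Asynchronous Round-Robin Tournaments]{Rigging Asynchronous Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{sports scheduling, round-robin tournament, fairness, tournament fixing}

\begin{document}

\begin{abstract}
We ask whether the organizer of an asynchronous round-robin tournament can choose the better-rested team in every game while keeping the schedule apparently fair. We show that this is possible whenever the number $n$ of teams is sufficiently large. Leaving aside the games in which both teams appear for the first time, any choice is realized by a schedule whose guaranteed rest time, games-played difference index, and rest difference index are all within an absolute additive constant of optimal. If $n$ is even and the organizer must keep the rounds of the circle design in their usual order, any choice can still be realized for large $n$, but the worst-case loss in guaranteed rest time is of order $\log n$.
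\end{abstract}

\maketitle

\section{Introduction}

The organizer of a knockout tournament can help a team by choosing its opponents, and the extent of this power has been studied under the name of tournament fixing \cite{Vassilevska10}. A round-robin tournament offers no such choice. The teams can manipulate it by throwing games \cite{RussellWa09}, but the organizer only decides when the games are played. This decision still matters if the tournament is \emph{asynchronous}, meaning that the games are played one at a time. In that case two opponents never have the same amount of rest, unless neither has played before.

Suksompong \cite{Suksompong16} proposed three measures for judging an asynchronous schedule: the guaranteed rest time, the games-played difference index, and the rest difference index. He showed that the circle design is nearly optimal for all three when the number $n$ of teams is even, and he gave a schedule that is optimal for all three when $n$ is odd. He also observed that for odd $n$, optimal guaranteed rest time forces some team to be better rested than its opponent in every game after its first.

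In this paper, we ask how much bias can be put into a good schedule on purpose. Suppose that the organizer names a favorite in each of the $\binom n2$ games. Can the games be ordered so that every favorite is better rested than its opponent, and would the three measures reveal it? The requirements are far from independent, since the time of a game affects the rests before and after it for both of its teams.

We show that for all sufficiently large $n$, every choice of favorites can be realized, except in the games between two teams that have not yet played. The cost in each measure is at most an absolute constant. More generally, there is a constant $C$ such that for $n\geq Cw$, every favorite can be given an advantage of at least $w$ games at a cost of at most $Cw$, and a cost of order $w$ is necessary. The circle design is not enough for this purpose. If the organizer may only assign the teams to its places and reorder the games within each round, then the loss in guaranteed rest time is of order $\log n$ for almost all choices of favorites.

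Several related problems have been considered. Maximizing the guaranteed rest time is equivalent to determining the matching sequencibility of the complete graph \cite{Alspach08,BrualdiKiMeSc12}. Work on rest mismatches and rest differences \cite{AtanCa18,TuffahaCaAt23} minimizes the number or total size of the rest advantages, without prescribing who receives them. Closest in spirit is the work of Wessel, Hurkens, and Spieksma \cite{WesselHuSp25}, who realize one particular assignment of the \emph{home} advantage by a schedule with few breaks. A venue can be assigned to each game separately, whereas a rest advantage has to be produced by the order of the games. We are not aware of earlier work on realizing prescribed rest advantages.

Table \ref{table:summary} compares our bounds with those for schedules without favorites.

\begin{table}[ht]
\small
\begin{tabular}{|p{24mm}|p{20mm}|p{25mm}|p{19mm}|p{19mm}|}
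\hline
 & No favorites \cite{Suksompong16} & Circle schedule, $n$ even, margin $1$ & Our schedule, margin $w$ & Any schedule, margin $w$\\ \hline
Guaranteed rest time & $\lfloor (n-3)/2\rfloor$ & $\frac n2-\Theta(\log n)$ & $\geq \frac n2-Cw$ & $\leq\frac{n-1}2-\frac w4$\\ \hline
Games-played difference index & $1$ & $1$ & $\leq 2$ & $\geq 1$\\ \hline
Rest difference index & $\leq 2$ & $O(\log n)$ & $\leq Cw$ & $\geq w$\\ \hline
\end{tabular}
\vspace{3mm}
\caption{Bounds for large $n$. The circle column refers to the worst choice of favorites. The last two columns hold for every choice, provided that $n\geq Cw$.}
\label{table:summary}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

A \emph{schedule} for $n$ teams assigns the times $1,\dots,\binom n2$ bijectively to the pairs of teams. Following \cite{Suksompong16}, we add an imaginary game $0$, played by all teams at time $0$. The \emph{rest} of a team before a game is the number of games strictly between that game and the team's previous game.

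The \emph{guaranteed rest time} is the shortest rest between two real games of a team. The \emph{games-played difference index} is the largest difference, at any moment, between the numbers of games that two teams have played. The \emph{rest difference index} is the largest difference between the rests of two opponents. For $n\geq 3$, the first measure is at most $\lfloor (n-3)/2\rfloor$ and the other two are at least $1$ \cite{Suksompong16}.

We call a game an \emph{opener} if it is the first real game of both of its teams. There are at most $n/2$ openers, and in each of them the two rests are necessarily equal.

\begin{definition}
A \emph{target} $T$ is an orientation of the complete graph on the teams. The tail of an arc is the \emph{favorite} of the game, and the head is the \emph{underdog}. For a positive integer $w$, a schedule \emph{realizes $T$ with margin $w$} if in every game other than an opener, the rest of the favorite exceeds that of the underdog by at least $w$. If no margin is mentioned, it is $1$.
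\end{definition}

We first note that a margin always has a price.

\begin{proposition}
\label{prop:lower}
Let $n\geq 4$. A schedule that realizes a target with margin $w$ has rest difference index at least $w$ and guaranteed rest time at most $(n-1)/2-w/4$.
\end{proposition}

\begin{proof}
The first claim is immediate. The $n-2$ rests of a team between its real games add up to at most $\binom n2-(n-1)=(n-1)(n-2)/2$. At least $\binom n2-n=n(n-3)/2$ games involve two teams that have played before. Hence the guaranteed rest time $\rho$ satisfies
\[n(n-2)\rho+\frac{n(n-3)}2\,w\leq \frac{n(n-1)(n-2)}2.\]
The second claim follows since $(n-3)/(n-2)\geq 1/2$.
\end{proof}

Which games precede a given game for its two teams depends only on the order in which each team meets its opponents. If these orders are fixed, a target becomes a set of precedence constraints.

\begin{definition}
The \emph{constraint digraph} of a schedule and a target has the games, including game $0$, as its vertices. For every real game other than an opener, it has an arc from the previous game of the favorite to the previous game of the underdog.
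\end{definition}

The target is realized with margin $w$ exactly when every arc points forward in time by at least $w$. We will achieve this by slightly reordering a schedule of the following kind.

\begin{definition}
A schedule is \emph{$A$-steady} if the following conditions hold.
\begin{itemize}
\item The times of any two consecutive real games of a team differ by between $n/2-A$ and $n/2+A$.
\item There are times $0=N_0<N_1<\dots<N_{n-1}=\binom n2$ with $|N_j-N_{j-1}-n/2|\leq A$ such that the $j$th game of every team has its time in $[N_{j-1}-A,N_j+A]$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:sort}
For all positive integers $A$ and $L$ there is a constant $C$ with the following property. Let $n\geq Cw$. Suppose that the constraint digraph of an $A$-steady schedule and a target $T$ has no directed cycle, no directed path with more than $L$ arcs, and no arc entering game $0$. Then some schedule realizes $T$ with margin $w$ and has guaranteed rest time at least $n/2-Cw$, games-played difference index at most $2$, and rest difference index at most $Cw$.
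\end{lemma}

\begin{proof}
The first game of every team has time at most $n/2+2A$, so the two ends of any arc have times within $3A$ of each other. Let the \emph{level} of a game be the length of a longest directed path ending there, and put $B=6AL+1$. Any $B$ consecutive real games include one of level $0$, namely the start of a longest path ending at the middle game.

Put $K=3A+wB$. Give each game a \emph{key} equal to its time plus $K$ times its level, and sort the games by their keys, breaking ties arbitrarily. Game $0$ stays first, and every game moves by at most $KL$ places. By taking $C$ large, we may assume that $K(L+1)\leq n/10$ and $A\leq n/100$. Every team then meets its opponents in the same order as before, and the bounds on the guaranteed rest time and the rest difference index follow.

Consider an arc $\gamma\to\gamma'$, and let $q$ be the key of $\gamma$. The key of $\gamma'$ is at least $q+wB$. Moreover $q+wB\leq\binom n2$, since either $\gamma=0$ or a team of $\gamma$ plays again at least $n/2-A$ games later. The games with original times strictly between $q$ and $q+wB$ include at least $w-1$ games of level $0$, and these now lie between $\gamma$ and $\gamma'$. Hence the margin is at least $w$.

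Finally, any moment is within $n/4+A$ of some $N_j$. At that moment of the new schedule, every team has played at least $j-1$ and at most $j+1$ games.
\end{proof}

\section{The circle design}
\label{sec:circle}

In this section, $n=2k$ is even. The circle design has the places $\mathbb Z_{n-1}\cup\{\infty\}$ and $n-1$ consecutive rounds of $k$ slots each. Round $r$ has the game $\{\infty,r\}$ in slot $1$ and the game $\langle r,j\rangle=\{r-j,r+j\}$ in slot $j+1$, for $1\leq j<k$. A \emph{circle schedule} is obtained by assigning the teams to the places in any way and permuting the games within each round. Its games-played difference index is always $1$.

\begin{proposition}
\label{prop:circle}
Let $n=2k\geq 16$ and $L=\lceil 2\log_2 n\rceil$. Every target is realized by a circle schedule with guaranteed rest time at least $k-2-6L$ and rest difference index at most $6L+2$.
\end{proposition}

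\begin{proof}
Note that $L\leq k$. The reflections $x\mapsto 2r-x$ and $x\mapsto 2r+2-x$ compose to a translation by $2$, so rounds $r$ and $r+1$ together form a Hamilton cycle. The constraint digraph on the games of round $r$ is therefore an orientation of a cycle of length $k$.

Assign the teams uniformly at random. Exchanging the two teams of a game in round $r+1$ reverses one arc of this cycle and no other, so its orientation is uniformly distributed. The probability that some round has $L$ consecutive arcs pointing the same way is at most $(n-2)k\cdot 2^{1-L}<1$. Hence for some assignment, the digraph is acyclic and all levels, defined as in Lemma \ref{lem:sort}, are less than $L$.

A team's slot changes by at most $1$ between rounds, so every arc joins games at most two slots apart. Sort each round by slot plus three times level. All arcs now point forward, and each game has moved by at most $3L$ slots.
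\end{proof}

The logarithmic loss cannot be avoided.

\begin{theorem}
\label{thm:circle}
As $n$ tends to infinity through even values, all but an $o(1)$ fraction of the targets have the following property: every circle schedule that realizes the target has guaranteed rest time at most $n/2-\frac18\log_2 n$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor 0.4\log_2 n\rfloor$, and write $s(r,j)$ for the slot of $\langle r,j\rangle$ in a circle schedule. For $2\leq j\leq k-2$, the teams of $\langle r+1,j\rangle$ come from $\langle r,j-1\rangle$ and $\langle r,j+1\rangle$. Thus, when $j\geq1$ and $j+2\ell+1<k$, one particular orientation of $\ell$ games in round $r+1$ and $\ell$ games in round $r+2$ forces
\begin{equation}
\label{eq:pattern}
\begin{gathered}
s(r,j)<s(r,j+2)<\dots<s(r,j+2\ell),\\
s(r+1,j+1)>s(r+1,j+3)>\dots>s(r+1,j+2\ell+1).
\end{gathered}
\end{equation}
We can choose $\Omega(n^2/\log n)$ pairs $(r,j)$ for which these sets of $2\ell$ games are disjoint. For a fixed assignment of the teams and a uniformly random target, each set has the forcing orientation independently with probability $4^{-\ell}\geq n^{-0.8}$. The probability that some assignment avoids all of them is at most $n!\exp(-\Omega(n^{1.2}/\log n))=o(1)$.

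Suppose now that \eqref{eq:pattern} holds and that the guaranteed rest time is $k-1-\delta$. Then no team's slot decreases by more than $\delta$ from one round to the next. For $0\leq i\leq\ell$, the team in place $r-j-2i$ plays both $\langle r,j+2i\rangle$ and $\langle r+1,j+2i+1\rangle$. Put $p=s(r+1,j+2\ell+1)$. In round $r+1$, all of these teams have slots at least $p$. In round $r$, we have
\[s(r,j+2i)\leq s(r,j+2\ell)-(\ell-i)\leq p+\delta-\ell+i.\]
Hence at least $\ell-\delta$ teams move from a slot below $p$ to a slot at least $p$. Equally many teams move the other way. They come from the slots $p,\dots,p+\delta-1$, so there are at most $2\delta$ of them. It follows that $\delta\geq\ell/3$, which exceeds $\frac18\log_2 n$ for large $n$.
\end{proof}

\section{A flexible schedule}
\label{sec:flexible}

We now work toward our main result, which holds for both parities of $n$.

\begin{theorem}
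\label{thm:main}
There is an absolute constant $C$ such that for all $w\geq 1$ and $n\geq Cw$, every target on $n$ teams is realized with margin $w$ by a schedule with guaranteed rest time at least $n/2-Cw$, games-played difference index at most $2$, and rest difference index at most $Cw$.
\end{theorem}

In this section we construct a steady schedule that does not depend on the target. It is built from matchings in which consecutive pairs form long paths, as in the sequentially perfect one-factorizations of Dinitz, Dukes, and Stinson \cite{DinitzDuSt05}. Its additional feature is that short pieces of these paths can be reversed independently, by the 2-opt move familiar from the traveling salesman problem. In Section \ref{sec:target} we use the reversals to break all long directed paths in the constraint digraph.

We fix absolute integer constants $W\ll\Gamma\ll\Lambda$, with $W$ odd. Here $W$ is sufficiently large, each of the others is sufficiently large in terms of the preceding ones, and $n$ is large in terms of all three. The constants implied by $O(\cdot)$ are absolute and do not depend on $W$, $\Gamma$, or $\Lambda$. A quantity is \emph{bounded} if it has an upper bound that depends only on these three constants.

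Let $b=3$ if $n\equiv 3\pmod 4$, and $b=2$ otherwise. Write
\[n=2bm+e,\qquad m\equiv 1 \pmod{30},\qquad 2\leq e\leq 181.\]
Then $e$ is even if $n$ is even, and $e\equiv 1\pmod 4$ if $n$ is odd. We call $e$ of the teams \emph{spare} and the others \emph{regular}.

\subsection*{The main layers}

The regular teams form $b$ \emph{belts} $X$, $Y$, and (if $b=3$) $Z$, with speeds $v_X=1$, $v_Y=2$, and $v_Z=3$. Each belt $U$ consists of two \emph{classes} $U_0$ and $U_1$, each labeled by $\mathbb Z_m$. In \emph{period} $t\in\{0,\dots,m-1\}$, the team of $U_\varepsilon$ with label $x$ has \emph{coordinate} $u=x-v_Ut$ and is denoted by $U_\varepsilon(u)$. Its \emph{position} is the distance from $u$ to the nearest multiple of $m$. We call $0$ the \emph{left end} and $m/2$ the \emph{right end} of the range of positions.

We match teams by the following rules, where $u$ ranges over $\mathbb Z_m$ and $\varepsilon$ over $\{0,1\}$.
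\begin{itemize}
\item The \emph{inner rule} $\mathsf I_U(a)$ matches $U_0(u)$ with $U_0(-u)$, and $U_1(u)$ with $U_1(a-u)$. The two teams that would meet themselves are left unmatched. One is at each end if $a=1$, and both are at the left end if $a=2$.
\item The \emph{mixed rule} $\mathsf M_U(c)$ matches $U_0(u)$ with $U_1(c-u)$.
\item The \emph{cross rule} $\mathsf C^+_{UV}$ matches $U_\varepsilon(u)$ with $V_\varepsilon(u)$, and the cross rule $\mathsf C^-_{UV}$ matches $U_\varepsilon(u)$ with $V_{1-\varepsilon}(-u)$.
\end{itemize}
Each period consists of the $2b$ matchings in Table \ref{table:layers}. Running through the periods in order gives $2bm$ matchings, which we call the \emph{main layers}. The numbers $2v_U$ and $v_U\pm v_V$ for $U\neq V$ are units modulo $m$, so every pair of regular teams occurs in exactly one main layer.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
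\begin{tabular}{|c|l|l|l|}
\hline
Layer & $n$ even & $n\equiv 1\pmod 4$ & $n\equiv 3\pmod 4$\\ \hline
1 & $\mathsf C^+_{XY}$ & $\mathsf C^+_{XY}$ & $\mathsf I_X(1),\ \mathsf C^+_{YZ}$\\
2 & $\mathsf I_X(2),\ \mathsf M_Y(0)$ & $\mathsf I_X(1),\ \mathsf M_Y(0)$ & $\mathsf M_Y(0),\ \mathsf C^+_{XZ}$\\
3 & $\mathsf C^-_{XY}$ & $\mathsf C^-_{XY}$ & $\mathsf I_Z(1),\ \mathsf C^+_{XY}$\\
4 & $\mathsf I_Y(2),\ \mathsf M_X(0)$ & $\mathsf I_Y(1),\ \mathsf M_X(-1)$ & $\mathsf M_X(0),\ \mathsf C^-_{YZ}$\\
5 & & & $\mathsf I_Y(1),\ \mathsf C^-_{XZ}$\\
6 & & & $\mathsf M_Z(0),\ \mathsf C^-_{XY}$\\ \hline
\end{tabular}
\vspace{3mm}
\caption{The main layers of one period.}
\label{table:layers}
\end{table}

When discussing two consecutive layers, we use the coordinates of the period of the earlier one.

\begin{lemma}
\label{lem:path}
Two consecutive main layers form a Hamilton path on the regular teams. Suppose that a subpath crosses an interval $J\subseteq[W,m/2-W]$ of positions, and let $U$ be a belt. Apart from values of $u$ within $O(1)$ of the endpoints of $J$, the subpath contains $U_0(u)$ for all $u\in J$ of at least one parity.
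\end{lemma}

\begin{proof}
The two layers contain one inner rule, on a belt $P$, and one mixed rule, on another belt $Q$. Their cross rules connect $Q$ to $P$, through the third belt if $b=3$. Following cross edges \emph{projects} every belt bijectively onto $P$.

Each mixed edge, extended by cross edges at both ends, becomes a path from $P_0(u)$ to $P_1(c^*-u)$ for some $u$, where $c^*$ is a constant. We call this path \emph{bridge $u$}. The inner edges join $P_\varepsilon(u)$ to $P_\varepsilon(a_\varepsilon-u)$ for constants $a_0,a_1$. Following bridges and inner edges alternately, and staying in place if an inner edge is missing, we visit
\begin{equation}
\label{eq:walk}
P_0(u),\quad P_1(c^*-u),\quad P_1(a_1-c^*+u),\quad P_0(2c^*-a_1-u),\quad P_0(u+h),
\end{equation}
where $h=a_0+a_1-2c^*$.

Within a period, $(a_0,a_1,c^*)$ equals $(0,2,0)$ for even $n$ and $(0,1,0)$ for odd $n$. The only exception is the pair of layers 3 and 4 when $n\equiv1\pmod 4$, which gives $(0,1,1)$. In the coordinates of the preceding period, the cross rule of layer 1 adds $1$ to the coordinate when passing to the faster belt, and its inner rule, if any, has $(a_0,a_1)=(2,3)$. Hence between periods the triple is $(0,2,2)$, $(0,1,1)$, and $(2,3,2)$ for the three columns of Table \ref{table:layers}, respectively. Thus $|h|=1$ if $n$ is odd, while $|h|=2$ and $c^*$ is even if $n$ is even.

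Since $h$ is a unit modulo $m$, the union of the layers is connected. Exactly two vertices have degree $1$ and the others have degree $2$, so the union is a path. By \eqref{eq:walk}, the coordinates that a subpath visits in any one class form two arithmetic progressions, with differences $h$ and $-h$, whose corresponding terms add up to $O(1)$. As the subpath crosses $J$, one progression runs through $J$ and the other through $-J$. This gives the second claim.
\end{proof}

A \emph{couple} consists of the layer containing $\mathsf C^+_{UV}$ in a period $t$ and the layer containing $\mathsf C^-_{UV}$ in period $t+20$, taken modulo $m$. Put $\kappa=20(v_U+v_V)$, and in the coordinates of period $t$ let
\[x=U_0(u),\qquad y=V_0(u),\qquad x'=U_1(\kappa-u),\qquad y'=V_1(\kappa-u).\]
The first layer contains $xy$ and $x'y'$, and the second contains $xy'$ and $x'y$. To \emph{switch} the couple at $u$ is to exchange these two pairs of games between the layers. In both periods, the four positions are within $O(1)$ of one another.

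\begin{lemma}
\label{lem:switch}
Let $W\leq u\leq m/2-W$, and consider the Hamilton path formed by a layer of a couple and an adjacent main layer. Switching the couple at $u$ reverses a subpath and leaves the order of all other teams unchanged. The reversed subpath has $O(1)$ vertices and contains edges of both layers.
\end{lemma}

\begin{proof}
The two edges that are removed from the path project to teams $P_0(z)$ and $P_1(\sigma-z)$, one in each class of $P$. The coordinates of $x$ and $x'$ add up to $20(v_U+v_V)$ in period $t$, and to $20(v_V-v_U)$ in period $t+20$. Going back one period adds $2v_U\leq 6$ to this sum, and projecting to $P$ changes it only by a sign and by $0$ or $\pm2$. Hence we may take $\sigma$ to be an even integer with $12\leq|\sigma|=O(1)$.

Put $z'=z+c^*-\sigma$. When a bridge is traversed from $P_0$ to $P_1$, it first moves away from $P$ and then returns. One removed edge lies on the outward part of bridge $z$, and the other on the returning part of bridge $z'$. The difference $z'-z$ is a nonzero multiple of $h$ of size $O(1)$. By \eqref{eq:walk}, we can therefore direct the Hamilton path so that it traverses both bridges from $P_0$ to $P_1$. They are $O(1)$ steps apart, with at least one whole bridge between them.

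It follows that one removed edge is traversed from $U$ to $V$ and the other from $V$ to $U$. The new edges also join $U$ to $V$, so one of them joins the two tails and the other joins the two heads. This reverses the subpath between the removed edges.
\end{proof}

\subsection*{The opening layers}

To make room for the spare teams, we move some games out of the main layers, as in the prolongation of a Latin square. These games form the \emph{opening layers} $1,\dots,e-1$, in which we use the coordinates of period $0$. From now on, the main layers are numbered $e,\dots,n-1$.

If $n$ is odd, call an opening layer $r$ \emph{special} if $r\equiv b\pmod 2$. There are $(e-1)/2$ special layers. This number is even, so we can divide them into pairs. For each belt $U$ and opening layer $r$, choose an integer \emph{offset} $d(U,r)$ between $\Gamma$ and $O(\Gamma)$ as follows.
\begin{itemize}
\item If $n$ is even, each belt has $e/2-1$ even offsets and $e/2$ odd offsets.
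\item If $n$ is odd, half of the offsets of each belt are even, and $d(X,r')=d(X,r)+1$ for every special pair $r<r'$.
\item Apart from these pairs, any two offsets differ by at least $\Gamma$.
\end{itemize}
Move all games between $U_0(u)$ and $U_1(u+d(U,r))$ into layer $r$.

For each offset $d$ of $U$, each occurrence of $\mathsf M_U(c)$ loses the one edge with $2u+d\equiv c\pmod m$. This edge lies at distance $d/2+O(1)$ from the left end if $d\equiv c\pmod 2$, and from the right end otherwise. Say that a regular team has a \emph{vacancy} in a layer if it is unmatched there. When $b=2$, the main layers with a mixed rule have $e$ vacancies near each end, and the others have none. When $b=3$, the main layers with a mixed rule have $e-1$ vacancies near each end, and the others have one.

For $1\leq r\leq n-2$, \emph{seam $r$} consists of the vacancies near the right end of layer $r$ and those near the left end of layer $r+1$. Seam $0$ consists of those near the left end of layer $1$ and the right end of layer $n-1$. Each spare team will play once in each seam. Seams $e,\dots,n-2$ already have $e$ vacancies, and we now adjust the others.

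To \emph{cut} an opening layer at the left or right end is to delete its edge at $X_0(i\Lambda)$ or at $X_0((m-1)/2-i\Lambda)$, respectively. We use $i=1,2,\dots$ for successive cuts, never repeating a value.

If $n$ is odd, the two layers of a special pair $r<r'$ form a single cycle on $X$. Cut layer $r$ once at each end, and exchange the edges of layers $r$ and $r'$ along one of the two resulting paths. Do this for every special pair. Each special layer then has one vacancy near each end.

For either parity of $n$, seam $0$ now has $e$ vacancies. Each of the seams $1,\dots,e-1$ has one vacancy if $n$ is odd and none if $n$ is even. Cut every opening layer $\lfloor e/2\rfloor$ more times at the right end. Every seam now has $e$ vacancies, and we have made $\binom e2$ cuts in total.

Return each cut edge to the main layer from which it came. The edge of offset $d$ at the team of $X_0$ with label $x$ returns to the period $t$ with $2t\equiv 2x+d-c\pmod m$. Since $\Lambda\gg\Gamma$, these periods are distinct, so the returned edges lie in distinct seams. Each of them fills two vacancies. Next to each we put a game between two spare teams, and at every remaining vacancy we put a game against a spare team. Every seam now has $e$ \emph{open places} for spare teams, and at most one game between two of them.

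The next lemma is a standard detachment argument, of the kind used by Cruse \cite{Cruse74} and Hilton \cite{Hilton84}.

\begin{lemma}
\label{lem:spare}
The open places can be filled so that every spare team plays once in each seam and meets every other team once.
\end{lemma}

\begin{proof}
We place the spare teams one at a time. When $f$ of them remain, we maintain that every seam has $f$ open places, that each of the other $n-f$ teams faces an open place in exactly $f$ games, and that $\binom f2$ games have two open places. This holds for $f=e$, since a regular team has $(n-1)-(2bm-1)=e$ vacancies.

Form a bipartite multigraph with one edge for each open place. The edge joins the seam of the place to the opposing team, or to a vertex $*$ if the opposing place is also open. Split $*$, which has degree $f(f-1)$, into $f-1$ vertices of degree $f$. The multigraph is now $f$-regular, so it has a perfect matching. Put the next spare team into the corresponding places. It plays once in each seam, meets each of the $n-f$ teams once, and faces an open place $f-1$ times. The conditions therefore hold for $f-1$.
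\end{proof}

List the layers in order. Within a layer, sort the games by the smallest position of a regular team in the game, keeping each game between spare teams next to its returned edge.

\begin{lemma}
\label{lem:steady}
This schedule is $A$-steady for a bounded $A$, even if any edge-disjoint switches are made before the layers are sorted. At most one game is the first game of exactly one of its teams, and switches do not affect that game.
\end{lemma}

\begin{proof}
Let $N_r$ be the time at which layer $r$ ends. Each layer has $n/2$ games up to a bounded error. Every nonzero position holds $4b$ teams, regular opponents have positions a bounded distance apart, and the number of vacancies in a layer is bounded. Hence a regular team at position $p$ in layer $r$ plays at time $N_{r-1}+2bp$, up to a bounded error. Its position changes by at most $3$ between layers. A spare team plays within a bounded distance of each of $N_1,\dots,N_{n-2}$ and of exactly one of $N_0$ and $N_{n-1}$. This proves steadiness.

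All regular teams start in layer $1$. If $b=2$, all spare teams start in seam $1$, and at most one game of that seam lies in layer $2$. If $b=3$, all of seam $1$ lies in layer $1$, and exactly one spare team has played before it. In both cases seam $1$ has no game between two spare teams, and the second claim follows.
\end{proof}

For $1\leq r\leq n-2$, the \emph{transition} $G_r$ is the graph on the regular teams formed by their games against one another in layers $r$ and $r+1$. Its components are paths and cycles, and we have arranged that none of them is small.

\begin{lemma}
\label{lem:components}
Before any switch is made, every component of every transition has at least $10^4$ vertices. If $r\geq e$, every component of $G_r$ is a path containing two teams whose positions differ by at least $\Gamma/3$.
\end{lemma}

\begin{proof}
For $r\geq e$, the transition is the Hamilton path of Lemma \ref{lem:path} with some edges of one mixed rule removed. The positions of these edges are at least $\Gamma/2-O(1)$ away from one another and from the two ends, where the Hamilton path terminates. This gives the second claim. The first follows for these $r$, because positions change by $O(1)$ along an edge.

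Let $r<e$, and follow the two layers alternately. If both are opening layers, every two steps shift the coordinate by the difference of two offsets. The same holds in $G_{e-1}$ on the two belts joined by the cross rule. When $b=3$, every four steps on the remaining belt $X$ shift the coordinate by $\pm(2d(X,e-1)-1)$. Special layers are not consecutive, and the exchange within a special pair changes an offset only by $1$. In all cases, therefore, the shifts along the walk have a constant sign and size between $\Gamma/2$ and $O(\Gamma)$.

A cycle must thus go around $\mathbb Z_m$, and it has $\Omega(m/\Gamma)$ vertices. The same applies to a path that a single cut edge would close into an alternating cycle. The endpoints of any other path come from two different cuts, or from a cut and a vacancy of layer $e$, or from the two vacancies of layer $e$. Their positions differ by at least $\Lambda/2$, so the path has $\Omega(\Lambda/\Gamma)$ vertices.
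\end{proof}

\section{Realizing a target}
\label{sec:target}

Fix a target $T$. We are still free to decide which actual team takes each name in the construction, and which switches to make. In $G_r$, call the edges of layer $r+1$ \emph{red}. A path or cycle in $G_r$ is \emph{coherent} if $T$ orients all of its red edges in the same direction along it.

\begin{lemma}
\label{lem:incoherent}
The names and a set of edge-disjoint switches can be chosen so that the following hold.
\begin{enumerate}
\item No component of a transition is coherent, and all coherent paths have bounded length.
\item If a game is the first game of exactly one of its teams, then that team is its favorite.
\end{enumerate}
\end{lemma}

\begin{proof}
We never switch the couple containing layer $e$, and we call all other couples \emph{available}. A transition is \emph{flexible} if one of its layers belongs to an available couple, and \emph{rigid} otherwise. The rigid transitions are $G_1,\dots,G_{e-1}$ and at most three others. We handle them by choosing the names, and then handle the flexible ones by switching.

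\emph{Rigid transitions.} By Lemma \ref{lem:components}, we can partition the vertices of each component into subpaths, called \emph{pieces}, with between $10^4$ and $2\cdot10^4$ vertices. In each piece choose $2000$ vertex-disjoint \emph{candidates}. A candidate is a three-edge subpath whose first and last edges are red and which avoids the teams of the exceptional game in Lemma \ref{lem:steady}. Each candidate shares a team with at most $4(e+1)\leq728$ candidates of other rigid transitions.

Haxell \cite{Haxell01} proved that if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into sets of size at least $2\Delta$, then some independent set contains a vertex from each set. We can therefore select one candidate from each piece so that no two selected candidates share a team.

The red edges of the selected candidates, together with the exceptional game, form a matching. By exchanging the two names on an edge when necessary, we can give this matching any orientation. Orient the two red edges of each selected candidate in opposite directions, and orient the exceptional game as (2) requires. No piece is now coherent. Every component contains a piece, as does every path with $4\cdot10^4$ vertices, so (1) holds for the rigid transitions. Switches will not change them.

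\emph{Flexible transitions.} Mark the two ends, and for every offset $d$, mark the points at distance $d/2$ from either end. A \emph{role} consists of a pair of belts, a sign, and one of the words ``before'' and ``after''. There are at most $12$ roles, and we give them distinct residues modulo $13$.

A \emph{site} consists of an available couple and a number $u=jW\in[0,m/2]$ at distance at least $W$ from all marks, where $j$ has the residue of a role with the same pair of belts as the couple. The sign of this role selects a layer of the couple. The word selects the transition just before or just after that layer, which we call the \emph{owner} of the site. We discard the site if there is no such transition.

In every transition that a site affects, its \emph{window} is the subpath reversed in Lemma \ref{lem:switch}, extended by three edges at each end. All positions in the window are $jW+O(1)$. In particular, the window avoids the edges that were moved to the opening layers. A transition meets at most one couple for each pair of belts, so its windows have distinct values of $j$ and are vertex-disjoint. The switches at different sites therefore act independently, each rearranging only the interiors of its own windows.

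Switch exactly those sites whose window in the owner is coherent. Such a switch reverses a red edge inside the window, while an unchanged red edge near an end of the window keeps its direction. Afterwards, no site has a coherent window in its owner.

It remains to see that there are enough windows. Before switching, consider a path in a flexible transition whose positions span an interval of length at least $100W$. Since $\Gamma\gg W$, the path crosses an interval of length $40W$ that is at distance at least $W$ from all marks. Well inside this interval, the transition owns two sites $jW$ and $(j+13)W$ of the same couple. These numbers have opposite parities. By Lemma \ref{lem:path}, the path contains the team $x$ of one of the two switches, and with it the whole window.

This applies to every component, by Lemma \ref{lem:components}. It also applies to every path whose length exceeds a suitable bounded number, since a position holds at most $4b$ teams. As switching only rearranges teams inside disjoint windows of size $O(1)$, property (1) follows.
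\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose the names and switches as in Lemma \ref{lem:incoherent}. By Lemma \ref{lem:steady}, the resulting schedule is $A$-steady for an absolute constant $A$. By property (2), no arc of its constraint digraph enters game $0$. In view of Lemma \ref{lem:sort}, it suffices to show that the digraph has no directed cycle and that its directed paths have bounded length.

Consider a directed path or cycle $\gamma_0\to\gamma_1\to\cdots$ avoiding game $0$, and let $\eta_i$ be the game that gives the arc $\gamma_{i-1}\to\gamma_i$. Any two neighbors in the sequence
\[\gamma_0,\ \eta_1,\ \gamma_1,\ \eta_2,\ \gamma_2,\ \dots\]
are consecutive games of one team, which we call their \emph{link}. The links on the two sides of $\eta_i$ are its favorite and its underdog, in this order. The links on the two sides of $\gamma_i$ are its two teams, since $\eta_i\neq\eta_{i+1}$. Divide the sequence of links into maximal runs of regular teams and of spare teams.

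In a spare run, all games $\gamma_i$ lie in one seam and all games $\eta_i$ in the next. A seam has at most one game between spare teams. Hence the run has at most three links and cannot be an entire cycle.

A regular run is a coherent path or cycle in some transition. If it is an entire cycle, it is a component of that transition. If it has spare links on both sides, then its first and last teams each have a vacancy in the layer in which the path would continue, so it is again a component. Both cases are ruled out by property (1).

Consequently there is no directed cycle, and a directed path has regular runs only at its beginning and its end. These runs have bounded length by (1), so the whole path has bounded length.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that for large $n$, a fixed additive tolerance in the three measures is enough to let the organizer choose the better-rested team in every game other than the openers. A transitive target makes the rest advantages follow any desired ranking of the teams. The same freedom can also be used for fairness. If the in-degree and out-degree of every team in the target differ by at most $1$, then the numbers of games in which a team is better and worse rested differ by at most $2$. A balance of this kind was proposed as a goal in \cite{Suksompong16}.

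Some tolerance is needed, at least for odd $n\geq5$. By \cite[Proposition 4.3]{Suksompong16}, optimal guaranteed rest time then forces a team to be better rested in all games after its first. This excludes every target in which each team is the underdog at least twice.

The constant $C$ given by our proof is very large, so Theorem \ref{thm:main} says nothing about tournaments of practical size. It would be interesting to find the smallest tolerance that suffices for all targets. We also do not know whether the games-played difference index in the theorem can be lowered from $2$ to $1$. Proposition \ref{prop:circle} achieves index $1$ for even $n$, but with a logarithmic loss in the other two measures. Finally, one could ask for the complexity of deciding whether a given target can be realized within given bounds on the three measures.

\end{document}
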